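# Structural laws for the cost of target control in deep multiplex networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** When a layered system can be driven only through its first layer, the cost of steering its last layer depends on the spectra of the layers and on the alignment of their eigenmodes. We determine this dependence at large depth $L$. We treat feedforward stacks of uniformly stable, undirected layers with $N\ge L$ nodes, bounded spectra and spectral variance bounded below. The control time is unrestricted, and only the final state of the last layer is prescribed. With a fully driven input layer, three laws emerge. The best mode-by-mode alignment has an average and worst-case cost set by the *geometric* mean of the squared modal gains. Independent, uniformly random eigenbases are exponentially cheaper: every target has a cost set by the *arithmetic* mean, and the target Gramian has condition number $e^{\Theta(\sqrt L)}$ with high probability. This law survives when only $N/\sqrt L$ nodes are driven. Finally, the optimum over all interlayer couplings of bounded norm is set by the *largest* gain, times an explicit correction whose logarithm we determine up to a constant factor. For square-root spectral edges the correction is $\exp\Theta(L^{3/5}\log^{2/5}L)$, and it is achieved by an aligned trunk followed by a short misaligned section.

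## I. Introduction

Neural, social and economic systems carry several kinds of interaction on one set of units, and an intervention can seldom act on all of them. A signal applied in one layer may have to cross many others before it reaches the layer of interest. A theory of control for such systems should say what this passage costs, and which arrangement of the layers makes it cheapest.

Early work on multiplex control counted driver nodes [1,2]. Srivastava, Mucha, Falk, Pasqualetti and Bassett [3] turned to energy. They expressed the cost of controlling a duplex through the spectra of its layers and the angles between their eigenmodes. Their simulations and one-mode approximation associate alignment with a low cost for the aligned mode. They proposed deeper networks, general interlayer connections and optimal interlayer design as next steps.

Other studies supply parts of the picture. Under stability or symmetry assumptions, worst-case energy is at least exponential in the number of nodes per driver [4–7]. Long control chains can be costly [8], although anisotropic weights can offset this [9]. Energies have also been studied for subsets of target nodes [10] and for single random layers [11]. These results do not describe how cost depends on the alignment of many layers. The theory of random matrix products is closer in this respect. It shows that singular values separate exponentially with the number of factors [12,13], which suggests that a deep, randomly aligned network should have a few cheap targets and exponentially more costly ones.

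Here we show that this expectation fails. We consider the stable feedforward networks specified in Section II, with at least as many nodes as layers, and we prescribe only the state of the last layer. For uniformly random eigenbases and a fully driven input layer, all targets share one exponential rate, and the remaining spread is $e^{\Theta(\sqrt L)}$. As a result, random alignment is exponentially cheaper than every perfect alignment of the same spectra, in both average and maximum energy. We also bound the optimum over all interlayer couplings of given norm from above and below by the same explicit spectral quantity. To our knowledge, neither law was previously known.

Section II formulates the problem and Section III states the results. Section IV explains them informally, and Section V discusses their limits. The proofs are in the Supplemental Material.

## II. Formulation

Each of $L$ layers has $N$ nodes, and the states evolve as

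$$
\dot X_1=A_1X_1+Bu,\qquad \dot X_{\ell+1}=A_{\ell+1}X_{\ell+1}+K_\ell X_\ell\quad(1\le \ell<L).
\tag{1}
$$

The deterministic matrix $B\in\mathbb R^{N\times d}$ has orthonormal columns; for example, it may select $d$ driver nodes. The couplings satisfy $\|K_\ell\|\le\kappa$ in operator norm. Links between replica nodes correspond to $K_\ell=\kappa I$.

The layers are undirected, so $A_\ell=-Q_\ell D_\ell Q_\ell^T$, with $Q_\ell$ orthogonal and $D_\ell=\operatorname{diag}(a_{\ell1}\le\dots\le a_{\ell N})$. Angle brackets denote averages over the modes of one layer. Throughout, we assume

$$
0<a\le a_{\ell i}\le b,\qquad \langle a_\ell^2\rangle-\langle a_\ell\rangle^2\ge v>0,\qquad N\ge L\ge L_0 .
\tag{A}
$$

The threshold $L_0$ and all positive constants $c,C$, with or without subscripts, depend only on $a,b,v$. Constants without subscripts may change from line to line. We write $x\asymp y$ for $cy\le x\le Cy$.

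We start from rest and prescribe the final state of the target layer $X_L$, leaving the other layers free. If $G(t)$ is the impulse response from $u$ to $X_L$, the target Gramian is $W=\int_0^\infty GG^T\,\mathrm dt$. The infimum of $\int|u|^2$ over controls of any duration that reach $X_L=x$ is $x^TW^{-1}x$.

Let $E_1\le\dots\le E_N$ be the reciprocals of the eigenvalues of $W$, with $1/0=\infty$. As in [3], we study the maximum energy $E_N$ and the average energy, normalized here as $\bar E=N^{-1}\sum_iE_i$.

Define the *alignment matrices* $O_\ell=\kappa^{-1}Q_\ell^TK_\ell^TQ_{\ell+1}$. For replica links, their entries are the cosines between eigenmodes used in [3]. In the eigenbasis of the target layer, Plancherel's theorem gives

$$
q^TWq=\frac{\kappa^{2L-2}}{2\pi}\int_{\mathbb R}\big|B^TQ_1(\mathrm i\omega+D_1)^{-1}O_1\cdots O_{L-1}(\mathrm i\omega+D_L)^{-1}q\big|^2\,\mathrm d\omega .
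\tag{2}
$$

A mode with decay rate $a_{\ell i}$ has squared static gain $a_{\ell i}^{-2}$. These gains will be combined in three ways:

$$
\Lambda_{\rm geo}=\kappa^{2L-2}\prod_\ell e^{\langle\log a_\ell^{-2}\rangle},\qquad
\Lambda=\kappa^{2L-2}\prod_\ell\langle a_\ell^{-2}\rangle,\qquad
\Lambda_k=\kappa^{2L-2}\prod_\ell a_{\ell k}^{-2}.
$$

The variance condition in (A) gives $e^{cL}\Lambda_{\rm geo}\le\Lambda\le e^{-cL}\Lambda_1$.

## III. Structure-control relationships in deep multiplex networks

### A. Perfectly aligned layers

Call a network *perfectly aligned* if every $O_\ell$ is a permutation matrix, so that each mode drives exactly one mode of the next layer. This case is elementary and serves as a benchmark.

**Proposition 1.** *Assume (A) and $d=N$. Over all perfectly aligned networks with the given spectra, the minima of $\bar E$ and of $E_N$ are both $\asymp\sqrt L/\Lambda_{\rm geo}$.*

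### B. Randomly aligned layers

**Theorem 1 (square-root law).** *Assume (A). Let $K_\ell=\kappa I$, and let $Q_1,\dots,Q_L$ be independent Haar orthogonal matrices. Suppose that $C_0N/L\le d\le N$, and put $m=\sqrt L+N/d$. With probability at least $1-e^{-c\sqrt L}$,*

$$
\Lambda E_1\ge e^{-C\sqrt L},\qquad
e^{cm}\le\Lambda\bar E\le\Lambda E_N\le e^{Cm},\qquad
e^{cm}\le \frac{E_N}{E_1}\le e^{Cm}.
\tag{3}
$$

For $d\ge N/\sqrt L$, every unit target therefore costs $\Lambda^{-1}e^{O(\sqrt L)}$, uniformly in the width $N$. The order $\sqrt L$ is sharp, and so is the driver fraction $L^{-1/2}$ needed to attain it.

Comparison with Proposition 1 shows the advantage of misalignment. A randomly aligned network with only $N/\sqrt L$ drivers has average and maximum energies smaller, by a factor $e^{cL}$, than those of any perfectly aligned network with the same spectra and $N$ drivers.

### C. Optimal interlayer design

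Define a quantity that depends only on the spectra:

$$
\Xi=\min_{1\le k\le N}\left[\log\frac{\Lambda_1}{\Lambda_k}+\frac Nk\log\Big(2+\frac{Lk}{N}\Big)\right].
\tag{4}
$$

**Theorem 2 (optimal architecture).** *Assume (A) and $d=N$, and fix the layers. Let $E_*$ be the infimum of either $\bar E$ or $E_N$ over all real couplings with $\|K_\ell\|\le\kappa$. Then*

$$
e^{c\,\Xi}\le\Lambda_1E_*\le e^{C\,\Xi}.
\tag{5}
$$

*The upper bound is achieved with orthogonal alignment matrices. Hence (5) also holds if $K_\ell=\kappa I$ is fixed and the eigenbases are optimized.*

Let $k$ attain the minimum in (4). The construction matches the modes of successive layers in sorted order, except across the last $O(N/k)$ interfaces, where it uses random rotations.

As an example, suppose that $a_{\ell k}-a_{\ell1}$ is comparable to $((k-1)/N)^{2/3}$, uniformly in $\ell$ and $k$. This holds for the quantiles of a shifted semicircle law. With $x=N/k$, Eq. (4) balances $Lx^{-2/3}$ against $x\log(2+L/x)$, and gives

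$$
E_*=\Lambda_1^{-1}\exp\Theta\big(L^{3/5}(\log L)^{2/5}\big).
$$

If all layers share such a spectrum, the worst-case cost stops growing exponentially with depth at three different coupling strengths:

| Architecture | Critical $\kappa$ |
|---|---|
| Best perfect alignment | $\exp\langle\log a_\ell\rangle$ |
| Random alignment | $\langle a_\ell^{-2}\rangle^{-1/2}$ |
| Optimal design | $a_{\ell1}$ |

### D. Finite horizons and sparse layers

The first extension treats a finite horizon near the mean transit time, and allows unstable layers.

**Corollary 1.** *In the setting of Theorem 1 with $d=N$, put $\tau=\sum_\ell\langle a_\ell^{-3}\rangle/\langle a_\ell^{-2}\rangle$ and $T=\tau+C_1L^{3/4}$. With probability at least $1-5e^{-N}$, the following holds for every $\theta\ge0$. The energies of the network with layers $A_\ell+\theta I$, at horizon $T$, all satisfy*

$$
|\log(\Lambda E_i)+2\theta T|\le C(\sqrt L+\theta L^{3/4}).
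$$

The second extension replaces random eigenbases by sparse graphs.

**Corollary 2.** *Fix an integer $r\ge2$ and $\alpha>2r$. Let $A_\ell=\sum_{j=1}^r(P_{\ell j}+P_{\ell j}^T)-\alpha I$, with independent uniform permutation matrices $P_{\ell j}$. Let $K_\ell=\kappa I$ and $d=N$, and compute $\Lambda$ from the limiting (Kesten–McKay) spectrum. For each fixed $L\ge L_0$, the bounds (3) hold for the restriction of $W$ to zero-sum states, with probability tending to one as $N\to\infty$. Here the constants depend on $r$ and $\alpha$.*

## IV. Intuitions derived from counting frequency channels

This section is heuristic and is not used in the proofs.

At a single frequency, a randomly aligned network is a product of random matrices. Only a fraction of order $t/L$ of its directions have squared gain above $\Lambda e^{-t}$. Control signals, however, extend in time. Within a loss $e^{-t}$, the network passes a frequency band of width $\sqrt{t/L}$ and accepts signals over a time window of length $\sqrt{tL}$. This leaves room for about $t$ independent waveforms.

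In an aligned network, all these waveforms favor the same modes. In a misaligned network they favor different directions, and together they cover a fraction $t^2/L$ of the target layer. Coverage is complete when $t$ is of order $\sqrt L$.

The optimal design uses both arrangements. Its aligned trunk carries about $N/k$ waveforms on each of the $k$ best modes, and its last layers convert these waveforms into $N$ spatial patterns. The two terms in (4) are the costs of these two stages.

## V. Conclusion and Future Directions

Alignment lowers the cost of reaching a favored mode, as observed in [3]. In the deep networks considered here, perfect alignment is nevertheless exponentially inefficient for reaching arbitrary states of the target layer. Random alignment equalizes the costs to exponential order. Alignment followed by a short misaligned section is optimal in the sense of Theorem 2.

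Several questions remain. Our bounds concern large depth and do not identify the constants in the exponents. The optimal couplings may be dense and signed, so sparse or nonnegative designs need separate treatment. We also leave the intermediate layers free at the final time, whereas the duplex calculations in [3] prescribe both layers. Our lower bounds on energy remain valid under that additional constraint, but our upper bounds need not.

# Supplemental Material

## S1. Preliminaries

The factor $\kappa^{2L-2}$ scales out, so we set $\kappa=1$. We write $\|\cdot\|_F$ for the Frobenius norm and $\sigma_k$ for the $k$th largest singular value. We use four standard facts.

- **(F1)** If $f$ is $1$-Lipschitz on $SO(N)$ in Frobenius norm, then under Haar measure $\mathbb Ee^{p(f-\mathbb Ef)}\le e^{Cp^2/N}$ for all real $p$ [14, Ch. 5]. We apply this only to functions of $Ox$ with $x\in\mathbb C^N$ fixed. For $N\ge3$, the law of $Ox$ is the same for $O(N)$ and $SO(N)$.
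- **(F2)** If $d+m<N$, a $d\times m$ corner $Z$ of a Haar orthogonal matrix has density
$$\pi^{-dm/2}\prod_{j<m}\frac{\Gamma((N-j)/2)}{\Gamma((N-d-j)/2)}\,\det(I-Z^TZ)^{(N-d-m-1)/2}$$
on $\|Z\|<1$ [15, Ch. 7]. This is at most $(N/2\pi)^{dm/2}$.
- **(F3)** For a standard Gaussian vector $g$, $\ \mathbb P(|g^TMg-\operatorname{tr}M|>x)\le2\exp[-c\min(x^2/\|M\|_F^2,\,x/\|M\|)]$ [16, Ch. 6].
- **(F4)** The unit sphere of $\mathbb R^N$ has an $\epsilon$-net with at most $(1+2/\epsilon)^N$ points [16, Ch. 4].

**Lemma 1 (interpolation).** *Let $F$ be analytic near $|s|\le\rho$, with values in a Banach space and norm at most $M$ on that disc. Let $r\le\rho/2$ and $0<\epsilon\le1$. Let $s_1,\dots,s_J$ be equally spaced points on a line, with step $\epsilon r/J$, inside $|s|\le r$. Then, for $|s|\le r$,*

$$
F(s)=\sum_j\phi_j(s)F(s_j)+R(s),\qquad \sum_j|\phi_j(s)|\le(11/\epsilon)^J,\qquad \|R(s)\|\le2M(4r/\rho)^J,
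$$

*where the $\phi_j$ are the Lagrange basis polynomials.*

*Proof.* Directly,

$$
\sum_j|\phi_j(s)|\le\sum_j\frac{(2J/\epsilon)^{J-1}}{(j-1)!\,(J-j)!}=\frac{(4J/\epsilon)^{J-1}}{(J-1)!}\le(4e/\epsilon)^J.
$$

Hermite's formula gives $R(s)=\frac1{2\pi\mathrm i}\oint_{|z|=\rho}\frac{F(z)}{z-s}\prod_j\frac{s-s_j}{z-s_j}\,\mathrm dz$. Each ratio in the product has modulus at most $4r/\rho$. ∎

We next remove the mean gain and mean delay of each layer. Put $\mu_\ell=\langle a_\ell^{-2}\rangle$, $\tau_\ell=\langle a_\ell^{-3}\rangle/\mu_\ell$, and

$$
\Delta_\ell(s)=\mu_\ell^{-1/2}e^{\tau_\ell s}(s+D_\ell)^{-1}=M_0+s\sqrt{\gamma_\ell}\,M_1+O(s^2).
$$

Here $M_0=\mu_\ell^{-1/2}D_\ell^{-1}$ and $\sqrt{\gamma_\ell}M_1=M_0(\tau_\ell-D_\ell^{-1})$, with $\gamma_\ell$ chosen so that $\operatorname{tr}M_1^2=N$. By (A), $\gamma_\ell\ge\gamma:=a^2v/b^6$. Thus

$$
\operatorname{tr}M_0^2=\operatorname{tr}M_1^2=N,\qquad \operatorname{tr}M_0M_1=0,\qquad\|M_0\|,\|M_1\|\le C .
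\tag{6}
$$

For any $n$ consecutive layers, relabelled $1,\dots,n$, and independent Haar matrices $O_0,\dots,O_n$, define

$$
\Phi(s)=O_0\Delta_1(s)O_1\cdots\Delta_n(s)O_n,\qquad \nu(s)=\prod_{\ell=1}^n\frac{\|\Delta_\ell(s)\|_F^2}{N}.
$$

Averaging one factor at a time gives $\mathbb E\|\Phi(s)\|_F^2=N\nu(s)$. By (6), each factor of $\nu$ is $1+O(|s|^2)$. For $|s|\le a/2$, real $|x|\le a/2$ and real $\omega$, we have

$$
\nu(s)\le e^{Cn|s|^2},\qquad
\nu(x+\mathrm i\omega)\le\frac{\nu(x)}{(1+\omega^2/4b^2)^{n}},\qquad
\nu(\mathrm i\omega)\ge e^{-n\omega^2/a^2}.
\tag{7}
$$

In Theorem 1, the matrices $O_0=Q_1,O_1,\dots,O_{L-1}$ are independent and Haar. An independent rotation $O_L$ of the target coordinates does not change the eigenvalues of $W$. Hence (2) becomes, with $n=L$,

$$
q^TWq=\frac\Lambda{2\pi}\int_{\mathbb R}|B^T\Phi(\mathrm i\omega)q|^2\,\mathrm d\omega .
\tag{8}
$$

**Lemma 2 (norm bound).** *Let $3\le n\le N$, and let $\lambda$ be a positive measure on $|\operatorname{Re}s|\le a/2$. With probability at least $1-e^{-N}$,*

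$$\int\|\Phi\|^2\,\mathrm d\lambda\le e^{C\sqrt n}\int\nu\,\mathrm d\lambda.$$

*Proof.* On this strip $\Delta_\ell(s)$ has bounded condition number. For a unit $x\in\mathbb C^N$, the function $O\mapsto\log|\Delta_\ell(s)Ox|^2$ is therefore $C$-Lipschitz. Applying (F1) and Jensen's inequality to each factor gives

$$\mathbb E|\Phi(s)x|^{2p}\le\nu(s)^pe^{Cnp^2/N}.$$

A $\frac12$-net of the complex sphere has at most $25^N$ points, so $\mathbb E\|\Phi(s)\|^{2p}\le25^N4^p\nu(s)^pe^{Cnp^2/N}$.

Take $p=N/\sqrt n$. Then $\|\Phi(s)\|^2$ has $L^p$ norm at most $e^{C\sqrt n}\nu(s)$. Minkowski's inequality bounds the $L^p$ norm of the integral. By Markov's inequality, the integral exceeds $e^{\sqrt n}$ times its $L^p$ norm with probability at most $e^{-N}$. ∎

## S2. The effect of one misaligned layer

For a series $y(s)=\sum_j y_js^j$ with coefficients in $\mathbb R^N$, define the *heights*

$$
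H_j(y)=\operatorname{dist}\big(y_j,\operatorname{span}(y_0,\dots,y_{j-1})\big),\qquad H_{-1}=0 .
$$

A random layer nearly preserves each height and also feeds it into the next one.

**Lemma 3.** *There is $c_0>0$ such that the following holds for $N\ge C$ and integers $1\le m\le c_0N$. Fix $y$, let $O$ be Haar, and put $z(s)=\Delta_\ell(s)Oy(s)$. There are random variables $\zeta_0,\dots,\zeta_{m-1}$, with $\zeta_0\ge(a/b)^2$, such that*

$$
H_j(z)^2\ge\zeta_j\big(H_j(y)^2+\gamma H_{j-1}(y)^2\big),
\tag{9}
$$

*and, whenever $0\le p_j\le c_0N$,*

$$
\mathbb E\prod_j\zeta_j^{-p_j}\le C^m\exp\Big(\frac CN\sum_jp_j(p_j+m)\Big).
\tag{10}
$$

*Proof.* Write $H_j=H_j(y)$. Choose orthonormal $w_0,\dots,w_{m-1}$ with $y_j\in H_jw_j+\operatorname{span}(w_0,\dots,w_{j-1})$. When $H_j=0$, take $w_j$ orthogonal to all of $y_0,\dots,y_{m-1}$. The vectors $\xi_j=Ow_j$ form a uniform orthonormal frame. Set $\zeta_0=|M_0\xi_0|^2$, which satisfies (9) and is at least $(a/b)^2$.

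For $j\ge1$, expanding the product gives

$$
z_j=H_jM_0\xi_j+\sqrt{\gamma_\ell}H_{j-1}M_1\xi_{j-1}+tM_0\xi_{j-1}+u,\qquad z_{j-1}=H_{j-1}M_0\xi_{j-1}+u',
$$

where $t$ is a scalar, and $u,u',z_0,\dots,z_{j-2}$ depend only on $\xi_0,\dots,\xi_{j-2}$. Let $Z$ be the span of these last $j+1$ vectors, and define

$$
\zeta_j=\min_{\alpha^2+\beta^2=1}\operatorname{dist}\big(\alpha M_0\xi_j+\beta M_1\xi_{j-1},\ Z+\mathbb RM_0\xi_{j-1}\big)^2 .
$$

The subspace $Z+\mathbb RM_0\xi_{j-1}$ contains $z_0,\dots,z_{j-1}$, so (9) holds.

We claim that for $0\le p\le2c_0N$,

$$
\mathbb E\big[\zeta_j^{-p}\mid\xi_0,\dots,\xi_{j-2}\big]\le Ce^{Cp(p+m)/N}.
\tag{11}
$$

Since $\zeta_j$ depends only on $\xi_0,\dots,\xi_j$, this implies (10): separate even and odd $j$ by Cauchy–Schwarz, and condition successively.

For $j=0$, (11) follows from (F1), because $\mathbb E\zeta_0=1$ and $\zeta_0^{-p}\le e^{Cp|\zeta_0-1|}$.

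For $j\ge1$, condition on $\xi_0,\dots,\xi_{j-2}$. Let $\Pi$ project onto their orthogonal complement, and let $P$ project onto $Z^\perp$. Generate $(\xi_{j-1},\xi_j)$ by applying Gram–Schmidt to independent centered Gaussian vectors $(g',g)$ of covariance $\Pi/N$. Let $\Gamma$ be the $3\times3$ Gram matrix of $PM_0g$, $PM_1g'$ and $PM_0g'$. Then

$$
\zeta_j\ge\lambda_{\min}(\Gamma)/\max(|g|^2,|g'|^2).
$$

*Moderate deviations.* Both projections have corank at most $m$. By (6), the entries of $\Gamma-I$ and the numbers $|g|^2-1$, $|g'|^2-1$ have means $O(m/N)$. Up to additive constants, each is a quadratic form of norm $O(1/N)$ in $2N$ standard Gaussians. Hence (F3) gives

$$
\mathbb P(\zeta_j<1-Cm/N-x)\le Ce^{-cNx^2}\qquad(x\ge0).
\tag{12}
$$

*Small values.* Fix a unit $x\in\mathbb R^3$, and let $V_x=P(x_1M_0g+x_2M_1g'+x_3M_0g')$. Its covariance has norm at most $C/N$ and, for small $c_0$, trace at least $1/2$. At least $cN$ eigenvalues therefore exceed $1/(4N)$, and $\mathbb P(|V_x|\le\delta)\le(C\delta)^{cN}$.

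Let $0<\delta<1$. If $\zeta_j<\delta^4$ and $|g|,|g'|\le1/\delta$, then $\min_x|V_x|<\delta$. In that case $|V_x|\le C\delta$ at some point of a fixed $\delta^2$-net of the sphere in $\mathbb R^3$. Since $\mathbb E|g|^{2N}\le3^N$,

$$
\mathbb P(\zeta_j<\delta^4)\le2(3\delta^2)^N+C\delta^{-4}(C\delta)^{cN}.
$$

It follows that $\mathbb E\zeta_j^{-c_1N}\le C^N$ for some $c_1>0$. These constants are unaffected by decreasing $c_0$.

*Conclusion.* On $\{\zeta_j\ge\frac12\}$ we have $\zeta_j^{-p}\le e^{2p(1-\zeta_j)_+}$. By (12), this event contributes at most $Ce^{Cp(p+m)/N}$ to (11). The complementary event has probability at most $Ce^{-cN}$. By Cauchy–Schwarz and Jensen's inequality, it contributes at most $Ce^{-cN/2}C^{p/c_1}$ when $2p\le c_1N$. This is bounded if $c_0$ is small enough. ∎

## S3. Accumulation across layers

Fix $k_0=\lceil2/c_0\rceil$.

**Lemma 4.** *Let $m$ be a multiple of $k_0$ with $\sqrt n\le m\le\min(n/4,c_0N)$. Suppose that $n\le N$, $N\ge C$ and $dm\le3N$. For a fixed real unit vector $q$, the series $y=\Delta_1O_1\cdots\Delta_nO_nq$ satisfies*

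$$
\mathbb E\prod_{j<m}\big[(m/n)^{j/2}H_j(y)\big]^{-d}\le e^{CNm}.
$$

*Proof.* Apply the $n$ factors to $q$ from right to left. Let $\zeta_{t,j}$ be the variables of Lemma 3 at step $t$. Initially $H_0=1$ and all other heights vanish. Iterating (9) gives

$$
H_j(y)^2\ge\gamma^j\sum_S\prod_{t=1}^n\zeta_{t,S_t},
\tag{13}
$$

where $S$ runs over paths from $S_0=0$ to $S_n=j$ with increments $0$ or $1$. We select a large family of paths that does not rely heavily on any one $\zeta_{t,i}$.

*The paths.* Reserve the first $k_0$ steps. Follow them by $m$ blocks of lengths $n_h=\lceil hn/(2m^2)\rceil$, for $1\le h\le m$. Together these use at most $2m+n/2\le n$ steps.

Write $j=j_0+j_1$, where $0\le j_0<k_0$ and $k_0$ divides $j_1$. Let $\mathcal P_j$ consist of the paths with these properties:

1. For $t\le k_0$, $S_t=(j_0-k_0+t)_+$.
2. In block $h$, the path rises by $\lfloor j_1h/m\rfloor-\lfloor j_1(h-1)/m\rfloor\in\{0,1\}$. A rise may occur at any step of the block.
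3. After the last block, the path is constant.

Exactly $j_1$ blocks contain a rise, and $n_h\ge\frac n{2m}\cdot\frac hm$. Using $n/m\le m$, we obtain

$$
\gamma^j|\mathcal P_j|\ge\gamma^j\Big(\frac n{2m}\Big)^{j_1}\frac{m!}{m^m}\ge(n/m)^je^{-Cm}.
$$

Choose $j$ uniformly from $\{0,\dots,m-1\}$, and then $S$ uniformly from $\mathcal P_j$. Put $\pi_{t,i}=\mathbb P(S_t=i)$. Restrict (13) to $\mathcal P_j$, apply the arithmetic–geometric mean inequality, and multiply over $j$:

$$
\prod_{j<m}(m/n)^jH_j(y)^2\ge e^{-Cm^2}\prod_{t,i}\zeta_{t,i}^{\,m\pi_{t,i}}.
\tag{14}
$$

*The weights.* For $t\le k_0$, a value $S_t=i\ge1$ determines $j_0$. For $t>k_0$, the difference $S_t-j_0$ is independent of $j_0$. Hence $\pi_{t,i}\le1/k_0$, except possibly when $t\le k_0$ and $i=0$.

In block $h$, we have $j_1h/m-2<S_t-j_0\le j_1h/m$. Given $j_0$, the event $S_t=i$ thus allows at most $2m/(hk_0)+1$ of the $m/k_0$ values of $j_1$. So $\pi_{t,i}\le C/h$ in that block. After the last block, $\pi_{t,i}=1/m$. Therefore

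$$
\sum_t\max_i\pi_{t,i}\le k_0+C\sum_{h=1}^m\frac{n_h}h+\frac nm\le Cm .
\tag{15}
$$

*The moment.* Raise (14) to the power $-d/2$. The resulting exponents are $p_{t,i}=dm\pi_{t,i}/2\le\frac32N\pi_{t,i}$. The exceptional factors, with $t\le k_0$ and $i=0$, contribute at most $C^N$, since $\zeta_{t,0}\ge(a/b)^2$. All other exponents are at most $c_0N$. Applying (10) conditionally at each step bounds the expectation by

$$
\exp\Big[C\Big(dm^2+N+nm+N\sum_t\max_i\pi_{t,i}\Big)\Big].
$$

By (15) and the hypotheses, this is at most $e^{CNm}$. ∎

## S4. Reaching all targets at once

We now combine a small-ball estimate with a net, as is customary for smallest singular values [17].

**Proposition 2.** *There is $c_*\in(0,1)$ with the following property. Let $\sqrt n\le m\le c_*n$, $n\le N$ and $d\ge2N/m$. With probability at least $1-2e^{-N}$, for every real unit vector $q$ and every $0<\epsilon\le1$,*

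$$
\int_0^{\epsilon a}|B^T\Phi(\mathrm i\omega)q|^2\,\mathrm d\omega\ge(\epsilon/2)^{Cm}.
$$

*Proof.* The hypotheses force $m\ge1/c_*$. For small $c_*$, we may therefore round $m$ up to a multiple of $k_0$ and apply Lemma 4. Discard columns of $B$ so that $d=\lceil2N/m\rceil$. Then $2N\le dm\le3N$ and $d+m<N$.

Put $\rho=\frac a4\sqrt{m/n}$. Apply Lemma 2 on the circle $|s|=2\rho$, and use (7) and Cauchy's formula. With probability at least $1-e^{-N}$,

$$
\sup_{|s|\le\rho}\|\Phi(s)\|\le M:=e^{Cm}.
\tag{16}
$$

*One target.* Fix $q$, and write $f(s)=B^T\Phi(s)q=B^TO_0y(s)=\sum_j f_js^j$. Condition on $y$, and take the frame $w_j$ from Lemma 3. The matrix $(B^TO_0w_j)_{j<m}$ is a Haar corner. The coefficients $(f_j)_{j<m}$ are its image under a block-triangular linear map of determinant $\prod_jH_j(y)^d$.

The unit ball of $\mathbb R^d$ has volume at most $(2\pi e/d)^{d/2}$. So (F2) gives

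$$
\mathbb P\Big(\max_{j<m}\rho^j|f_j|\le2\delta\ \Big|\ y\Big)\le(2em\delta^2)^{dm/2}\prod_{j<m}\big(\rho^jH_j(y)\big)^{-d}.
$$

By Lemma 4, the unconditional probability is at most $\delta^{2N}e^{CNm}$ for $\delta\le1$.

*All targets.* Take a $(\delta/M)$-net of the sphere with at most $(3M/\delta)^N$ points. The union bound gives a failure probability of at most $\delta^Ne^{CNm}$. This is at most $e^{-N}$ for $\delta=e^{-C_2m}$ with $C_2$ large. Under (16), each linear map $q\mapsto\rho^jf_j$ has norm at most $M$. Hence, with probability at least $1-2e^{-N}$, both (16) and

$$
\max_{j<m}\rho^j|f_j|\ge\delta\quad\text{for every unit }q
$$

hold.

*Passing to real frequencies.* Put $r=\rho/16$. Cauchy's estimate gives $\max_{|s|=r}|f(s)|\ge16^{-m}\delta=:2\delta'$. Choose $J\le Cm$ with $2M4^{-J}\le\delta'$, and set $h=\epsilon r/J$. For $0\le x\le h$, apply Lemma 1 at the points $\mathrm i(x+jh)$, $0\le j<J$. It yields

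$$
\sum_{j<J}|f(\mathrm i(x+jh))|^2\ge\delta'^2(\epsilon/11)^{2J}.
$$

Integrate over $x\in[0,h]$. Since $r\le a$ and $h\ge c\epsilon m^{-3/2}$, the result follows. ∎

## S5. Proof of Theorem 1

Lemma 2 on the imaginary axis, together with (7) and (8), gives $\Lambda E_1\ge e^{-C\sqrt L}$. Proposition 2, with $n=L$, $\epsilon=1$ and $2m$ in place of $m$, gives $\Lambda E_N\le e^{Cm}$. Its hypotheses hold when $C_0$ and $L_0$ are large. These two bounds also give $E_N/E_1\le e^{Cm}$.

For the remaining bounds we approximate $W$ by a matrix of low rank. This strategy is used for single networks in [4,6,7]. We need a strict form of Maclaurin's inequality for the elementary symmetric polynomials $e_k$.

**Lemma 5.** *Let $x_1,\dots,x_N$ lie in a fixed compact subinterval of $(0,\infty)$, with variance bounded below. For $2\le k\le N$,*

$$e_k(x)\le\binom Nk\langle x\rangle^ke^{-ck^2/N}.$$

*Proof.* Greedily remove disjoint pairs whose difference is at least half the original standard deviation. The remaining values lie in an interval of that length, so the variance bound forces at least $cN$ pairs to have been removed.

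For one such pair $(x_i,x_j)$, let $x'$ denote the other entries. Then

$$e_k(x)=e_k(x')+(x_i+x_j)e_{k-1}(x')+x_ix_je_{k-2}(x').$$

The inequality $l\,e_l\le e_1e_{l-1}$ gives $e_k(x)\le C(N/k)^2e_{k-2}(x')$. Replacing both entries by their mean increases $e_k$ by $\frac14(x_i-x_j)^2e_{k-2}(x')$, and hence by a factor of at least $1+ck^2/N^2$. Do this for every pair, and then apply Maclaurin's inequality $e_k\le\binom Nk\langle x\rangle^k$. ∎

**Half of the energies are large.** The Haar average of the conjugates of a diagonal operator on $\wedge^k\mathbb R^N$ is scalar. This follows from invariance under coordinate permutations. For real $s\in[0,a/2]$ and $2\le k\le N$, Lemma 5 therefore gives

$$
\mathbb E\,\sigma_k(\Phi(s))^{2k}\le\mathbb E\|\wedge^k\Phi(s)\|_F^2=\binom Nk\prod_\ell\frac{e_k(\Delta_\ell(s)^2)}{\binom Nk}\le\Big(\frac{eN}k\,\nu(s)\,e^{-cLk/N}\Big)^k .
\tag{17}
$$

Let $J=\lfloor\eta\max(\sqrt L,N/d)\rfloor$, where $\eta$ is a small constant fixed below. Choose $\rho=c\sqrt{J/L}\le a/2$ so that $\nu\le e^J$ on $|s|\le\rho$. Put $r=\rho/16$ and $s_j=jr/J$ for $1\le j\le J$.

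We claim that, with probability at least $1-e^{-J}$, there is a subspace $\mathcal Z$ of codimension at most $N/4$ on which

$$
|B^T\Phi(s_j)q|\le e^{-4J}|q|\qquad(1\le j\le J).
$$

If $N/d\ge\sqrt L$, take the common kernel of the matrices $B^T\Phi(s_j)$. Its codimension is at most $Jd\le\eta N$.

Otherwise take $k=\lceil C_3NJ/L\rceil$, with $C_3$ large and independent of $\eta$. For large $L$ we have $2\le k\le N$ and $eN/k\le L\le e^J$. By (17) and Markov's inequality,

$$\mathbb P\big(\sigma_k(\Phi(s_j))>e^{-4J}\big)\le e^{-Jk}.$$

Take $\mathcal Z$ orthogonal to the top $k-1$ right singular vectors of every $\Phi(s_j)$. Its codimension is at most $Jk\le2C_3\eta^2N$. A small $\eta$ proves the claim in both cases.

Now apply Lemma 1 to $\Phi$, with $\epsilon=1$ and the norm $(\mathbb E\|\cdot\|_F^2)^{1/2}$. The remainder satisfies $\mathbb E\|R(s)\|_F^2\le4Ne^J16^{-J}$ for $|s|\le r$. Define the nonnegative quadratic form

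$$
Y(q)=2\int_{|\omega|\le r}|R(\mathrm i\omega)q|^2\,\mathrm d\omega+\int_{|\omega|>r}|\Phi(\mathrm i\omega)q|^2\,\mathrm d\omega .
$$

By (7), $\int_{|\omega|>r}\nu(\mathrm i\omega)\,\mathrm d\omega\le Ce^{-cLr^2}$. Hence $\mathbb E\operatorname{tr}Y\le CNe^{-2c_2J}$ for some $c_2>0$. With probability at least $1-Ce^{-c_2J}$, we have $\operatorname{tr}Y\le Ne^{-c_2J}$. Then $Y(q)\le4e^{-c_2J}|q|^2$ on a subspace of codimension at most $N/4$.

Intersect this subspace with $\mathcal Z$. The intersection has dimension at least $N/2$, and by (8) its unit vectors satisfy

$$
\frac{2\pi}{\Lambda}\,q^TWq\le4r\,(11^Je^{-4J})^2+Y(q)\le Ce^{-cJ}.
$$

At least half of the energies thus exceed $e^{cm}/\Lambda$. This gives the lower bound on $\bar E$.

**Some energy is small.** For a unit vector $x$ and $|\omega|\le L^{-1/2}$, consider $X=|\Delta_\ell(\mathrm i\omega)Ox|^2$. It lies in $[c,C]$, and its variance is at most $C/N$ by (F1). Hence $\mathbb EX^{-1}\le(1+C/N)/\mathbb EX$. Multiplying over the layers, and using $L\le N$ and (7), gives $\mathbb E|\Phi(\mathrm i\omega)^Tx|^{-2}\le C$.

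By (8),

$$\operatorname{tr}W\ge\frac\Lambda{2\pi}\int_0^{L^{-1/2}}\|\Phi(\mathrm i\omega)^TB\|_F^2\,\mathrm d\omega.$$

Also $E_1\le N/\operatorname{tr}W$. Jensen's inequality, applied over frequencies and columns of $B$, now gives

$$\mathbb E[\Lambda E_1]\le C\sqrt L\,N/d\le CL^{3/2}.$$

Markov's inequality and the lower bound on $E_N$ give $E_N/E_1\ge e^{cm}$ with the stated probability. ∎

## S6. Proof of Theorem 2

Write $\delta_k=\log(\Lambda_1/\Lambda_k)$ and $\psi(x)=x\log(2+L/x)$, so that $\Xi=\min_k[\delta_k+\psi(N/k)]$. The function $\psi$ is increasing. It satisfies $\psi(x)\ge x/2$, and $\psi(tx)\le t\psi(x)$ for $t\ge1$. Also $\log L\le\Xi\le CL$.

**Upper bound.** Fix $k$, and put $m=\max(2N/k,\,2/c_*)$ and $n=\lceil m/c_*\rceil$. Then $\sqrt n\le m\le c_*n$ and $\psi(m)\le C\psi(N/k)$.

If $n\ge L$, then $\psi(N/k)\ge cL$. In this case taking every $O_\ell=I$ suffices, because (2) gives $\Lambda_1E_N\le C^L$.

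Otherwise set $O_1=\dots=O_{L-n-1}=I$. Choose the remaining $n$ alignment matrices so that the conclusion of Proposition 2 holds for the last $n$ layers, with input matrix $B_k$ selecting the first $k$ coordinates. The extra rotation at the right end of $\Phi$ only relabels $q$.

The first $L-n$ factors in (2) form a diagonal matrix. For $|\omega|\le\epsilon a$, its first $k$ entries have squared modulus at least $e^{-L\epsilon^2}\prod_{\ell\le L-n}a_{\ell k}^{-2}$. In the last $n$ layers we use $\mu_\ell\ge(a/b)^2a_{\ell k}^{-2}$. With $\epsilon=\sqrt{m/L}$, every unit $q$ then satisfies

$$
q^TWq\ge\frac{\Lambda_k}{2\pi}\,e^{-m}(a/b)^{2n}(\epsilon/2)^{Cm}\ge\Lambda_ke^{-C\psi(m)} .
$$

Thus $\log(\Lambda_1E_N)\le\delta_k+C\psi(N/k)$. Choosing the minimizer in (4) proves the upper bound.

**Lower bound.** Let the $O_\ell$ be arbitrary real contractions, and define

$$
\Psi(s)=\Big[\prod_\ell(s+a_{\ell1})\Big](s+D_1)^{-1}O_1\cdots O_{L-1}(s+D_L)^{-1}.
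$$

This function is analytic for $\operatorname{Re}s>-a$, with $\|\Psi(s)\|\le1$ there. By (2),

$$
q^TWq\le\frac{\Lambda_1}{2\pi}\int_{\mathbb R}(1+\omega^2/b^2)^{-L}\,|\Psi(\mathrm i\omega)q|^2\,\mathrm d\omega .
\tag{18}
$$

In particular, $\Lambda_1E_1\ge c\sqrt L$. Fix a constant $\eta\le1/160$ small enough that $2\eta\,\Xi\le L/4$. If $\psi(1)>\eta\,\Xi$, this estimate already proves the claim.

Otherwise let $J\ge1$ be the largest integer with $\psi(J)\le\eta\,\Xi$. Then $\psi(J)\ge\eta\,\Xi/2$ and $J\le2\eta\,\Xi\le L/4$. Put $k=\lfloor N/(4J)\rfloor\ge N/(8J)$. Since $\psi(N/k)\le8\eta\,\Xi$, the definition of $\Xi$ forces $\delta_k\ge\Xi/2$.

For real $0\le s\le a$, submultiplicativity on exterior powers gives

$$
\sigma_{2k}(\Psi(s))^{2k}\le\|\wedge^{2k}\Psi(s)\|\le\prod_\ell\Big(\frac{s+a_{\ell1}}{s+a_{\ell k}}\Big)^k\le e^{-k\delta_k/4}.
$$

The last step uses $1/(s+x)\ge1/(2x)$ for $x\ge a$. Hence $\sigma_{2k}(\Psi(s))\le e^{-\Xi/16}$.

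Set $\rho=a/2$, $r=\frac\rho4(2+L/J)^{-1/4}$ and $s_j=jr/J$. There is a subspace of codimension at most $2kJ\le N/2$ on which all $J$ matrices $\Psi(s_j)$ have norm at most $e^{-\Xi/16}$. For unit $q$ in this subspace and $|\omega|\le r$, Lemma 1 gives

$$
|\Psi(\mathrm i\omega)q|\le11^Je^{-\Xi/16}+2e^{-\psi(J)/4}\le3e^{-c\,\Xi}.
$$

The frequencies $|\omega|>r$ contribute at most $C\Lambda_1e^{-cLr^2}$ to (18), and

$$Lr^2\ge c\sqrt{LJ}\ge c\,\psi(J)\ge c\,\Xi.$$

At least half of the eigenvalues of $W$ are therefore at most $C\Lambda_1e^{-c\,\Xi}$. Since $\Xi\ge\log L$, the prefactor can be absorbed, and $\Lambda_1E_N\ge\Lambda_1\bar E\ge e^{c\,\Xi}$. ∎

## S7. Aligned layers, finite horizons and sparse layers

**Proof of Proposition 1.** A perfectly aligned network splits into $N$ scalar chains. By (2), a chain with rates $\alpha_1,\dots,\alpha_L$ has energy $\asymp\sqrt L\prod_\ell\alpha_\ell^2$. The geometric mean of the $N$ products is $1/\Lambda_{\rm geo}$. The arithmetic–geometric mean inequality gives the lower bound.

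For the upper bound, assign the rates of each new layer in the order opposite to the current products. When an increasing sequence is added to a decreasing one, the range of the sum is at most the larger of the two ranges. The logarithms of the products therefore stay within $2\log(b/a)$ of one another. Each final product is then comparable to their geometric mean. ∎

**Proof of Corollary 1.** Use Proposition 2, together with Lemma 2 on the three lines $\operatorname{Re}s=x$, for $x=0,\pm L^{-1/4}$. With probability at least $1-5e^{-N}$, we have $W\succeq\Lambda e^{-C\sqrt L}I$ and, by Plancherel's theorem and (7),

$$
\int_0^\infty e^{-2x(t-\tau)}G(t)G(t)^T\,\mathrm dt\preceq\Lambda e^{C\sqrt L}I
$$

for all three values of $x$. When $|t-\tau|>C_1L^{3/4}$, one of the weights exceeds $e^{2C_1\sqrt L}$. For large $C_1$, these times therefore contribute at most $W/2$ to $W$.

Shifting every layer by $\theta I$ multiplies $G(t)$ by $e^{\theta t}$. The shifted Gramian at horizon $T$ thus lies between $\frac12e^{2\theta(T-2C_1L^{3/4})}W$ and $e^{2\theta T}W$. ∎

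**Proof of Corollary 2.** We use two published results.

- Independent Haar orthogonal conjugates of bounded symmetric matrices with convergent spectral distributions are asymptotically free [18].
- Independent uniform permutation matrices, restricted to zero-sum vectors, converge strongly in probability to free Haar unitaries [19]. That is, both the normalized trace and the norm of every fixed $*$-polynomial converge.

For fixed $L$ and spectra in $[-\alpha-2r,-\alpha+2r]$, the Gramian is a uniform norm limit of polynomials in $A_1,\dots,A_L$. Indeed, $\|G(t)\|\le t^{L-1}e^{-(\alpha-2r)t}/(L-1)!$, so one can truncate first the time integral and then the exponential series.

Compare the graph model with the Haar model whose rates are the quantiles of the shifted Kesten–McKay law. Both Gramians converge in distribution to the same self-adjoint operator $w$, in an algebra with a faithful trace.

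The bounds of Section S5 are uniform in $N$. They place the spectrum of $w$ in $[\Lambda e^{-C\sqrt L},\Lambda e^{C\sqrt L}]$, with at least half of its spectral measure at or below $\Lambda e^{-c\sqrt L}$. Taking expectations in (8) and using (7) shows that $w$ has trace at least $c\Lambda/\sqrt L$.

Strong convergence transfers the spectral distribution and the extreme spectral values of $w$ to the graph Gramian on zero-sum states. This gives (3). ∎
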